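\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IDF}{\mathit{IDF}}
\newcommand{\BM}{\mathit{BM25}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A significance testing derivation of the BM25 term-weighting scheme and its worst-case optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
BM25 is the standard member of the TF--IDF family in text retrieval, yet its saturating term frequency factor was originally chosen for its shape. We derive it from a significance test. The null hypothesis is nonparametric and allows for word burstiness: documents are independent, terms are generated from independent latent features of small effect, each feature has maximal correlation at most $\rho$ between two positions in a document, and conditional expected term counts are bounded. For rare terms, the negative log $p$-value is asymptotic to the BM25 weight with $k_1=(1-\rho)/\rho$. TF--IDF is the case $\rho=0$. Short-range dependence gives a floored form of BM25's length normalization, and correlated query terms give a new score that extends BM25. For $d$ documents of length $d^{o(1)}$ and $\rho>0$, the score attains the sharp worst-case threshold at which a planted document can be ranked first from its term counts. Finally, for equal-length documents and unrelated terms, every additive weighting that is monotone in document frequency and attains this threshold agrees asymptotically with BM25, up to scale, on weights below the threshold. Neither TF--IDF nor the Fisher's exact test weighting attains it.
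\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{BM25} is a formula for scoring a document against a query. Like term frequency--inverse document frequency (TF--IDF), it multiplies a term's inverse document frequency (IDF) by a function of the number of times, $r$, that the term occurs in the document. TF--IDF uses $r$ itself. BM25 uses the bounded function $(k_1+1)r/(r+k_1)$, adjusted for document length. \cite{RW1994} selected this curve as a simple stand-in for a more complicated model-based weight. Three decades later it remains the usual baseline in text retrieval.

\cite{SAF2025} recently connected TF--IDF with the negative log $p$-value of Fisher's exact test, under idealized conditions on the term counts. They asked whether a realistic treatment of word burstiness could replace those conditions, and whether other members of the TF--IDF family could be grounded in significance testing. Their wider aim was to explain why such weightings are effective. That aim calls for a theorem about retrieval performance, since resemblance to a $p$-value does not show that a weighting ranks documents well.

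This paper addresses all three matters by placing burstiness inside the null hypothesis. We suppose that the choice of term at each position depends on independent latent features, none of which has much effect by itself. The features may have any distribution, and the map from features to terms is otherwise arbitrary, subject to a cap on term probabilities. Within a document, each feature has maximal correlation at most $\rho$ between any two positions. In the worst case, $r$ occurrences of a rare term then turn out to carry as much evidence as
\[
\frac{r}{1+(r-1)\rho}=\frac{(k_1+1)r}{r+k_1},\qquad k_1=\frac{1-\rho}{\rho},
\]
independent occurrences. The left side is the effective sample size of survey sampling \citep{Kish1965}. The right side is the BM25 curve.

Our contribution consists of four theorems about this null hypothesis.
\begin{enumerate}
\item Its negative log $p$-value is BM25 up to explicit errors, which are of lower order for rare terms, weak features and fixed counts (Theorem~\ref{thm:main}). The result extends to short-range dependence and to correlated query terms.
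\item For $\rho>0$ and sufficiently weak features, the score computed from \emph{observed} document frequencies gives a valid finite-sample $p$-value after subtraction of a constant (Theorem~\ref{thm:valid}).
\item Among $d$ documents of length $d^{o(1)}$, the score ranks a planted document first once it exceeds $(1+\varepsilon)\log d$. Below $(1-\varepsilon)\log d$, no rule based on query term counts can do so in the worst case, provided documents of that length and verbosity are common (Theorem~\ref{thm:threshold}).
\item For equal-length documents and unrelated terms, this property characterizes BM25 among additive weightings that are monotone in document frequency. The characterization is asymptotic, up to scale, and covers all weights below the threshold (Theorem~\ref{thm:unique}). It forces the logarithm in IDF, the saturation curve, and the multiplication of one by the other.
\end{enumerate}

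Section~\ref{sec:background} sets out the model, the weightings and the test. Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:main} and~\ref{sec:retrieval} prove the results on testing and on retrieval, respectively. Section~\ref{sec:examples} works through an example, and Section~\ref{sec:conclusion} discusses limitations.

\section{Background}\label{sec:background}

This section defines the null hypothesis, the scores to be studied, and the test that links them.

\subsection{Modeling framework}

A collection consists of $d\ge2$ documents of fixed lengths, and a query consists of terms $t_1,\dots,t_\ell$. Table~\ref{tab:notation} lists the notation. Logarithms are natural, and $z_+=\max(z,0)$. The \emph{maximal correlation} of random elements $U$ and $U'$ is the supremum of the correlation between square-integrable functions of $U$ and of $U'$.

\begin{table}[ht]
\centering
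\begin{tabular}{lp{11.3cm}}
Symbol & Description\\
\midrule
$n_j$ & Length of the $j$'th document\\
$n_{ij}$, $n_{\cdot j}$ & Count of $t_i$ in document $j$, and the vector $(n_{1j},\dots,n_{\ell j})$\\
$b_i$, $n_i$ & Number of documents containing $t_i$, and total count of $t_i$\\
$r$, $|r|$ & A vector of $\ell$ nonnegative integer counts, and its sum\\
$\rho\in[0,1)$ & Bound on long-range correlation within a document\\
$V_j\ge1$ & Verbosity of document $j$, a bound on short-range correlation\\
$\Gamma$ & Term relatedness: an $\ell\times\ell$ correlation matrix with nonnegative entries\\
$\tau>0$ & Bound on the effect of one feature\\
$\bar p\le 1/(2\ell)$ & Cap on the probability of a query term at one position\\
$\Lambda\ge1$ & A number such that $1/\Lambda\le \bar p\,n_j\le\Lambda$ for all $j$\\
\midrule
\end{tabular}
\caption{Notation and standing conditions on the parameters.}
\label{tab:notation}
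\end{table}

A \emph{background model} generates the documents independently, as follows. Document $j$ has $N$ independent \emph{features} $Y^1,\dots,Y^N$, where $N$ is arbitrary. Feature $\nu$ is a random array $(Y^\nu_{is})$ with an entry for each term $i\le\ell$ and position $s\le n_j$. The entries lie in any standard Borel space, and the law of $Y^\nu_{is}$ depends only on $\nu$ and $i$. Write $Y_{is}=(Y^1_{is},\dots,Y^N_{is})$. Given the features, positions are filled independently, and position $s$ holds $t_i$ with probability $\bar p f_i(Y_{is})$. The measurable \emph{decoder} $f_i$ takes values in $(0,1]$ and is common to all documents. Two conditions are imposed.

\begin{enumerate}
\item[(A1)] \emph{Weak features.} Changing one of the $N$ arguments of $f_i$ changes $\log f_i$ by at most $\tau$.
\item[(A2)] \emph{Bounded pairwise dependence.} For $s\ne s'$, the maximal correlation of $Y^\nu_{is}$ and $Y^\nu_{i's'}$ is at most
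\[
\rho\,\Gamma_{ii'}+(1-\rho)\,\kappa_{ss'}\one\{i=i'\}.
\]
The numbers $\kappa_{ss'}=\kappa_{s's}\in[0,1]$ may depend on $i$, $j$ and $\nu$, and satisfy $\sum_{s'\ne s}\kappa_{ss'}\le V_j-1$.
\end{enumerate}

The parameter $\rho$ allows a document's subject matter to persist throughout its length, which makes terms bursty. Verbosity allows a position to resemble a limited number of other positions more closely. The basic case is $V_j=1$ and $\Gamma=I$. Positions need not be exchangeable. Constant decoders give the independent sampling that underlies Fisher's exact test.

The cap means that even a document devoted to $t_i$ contains it at most $\Lambda$ times on average. If document lengths are bounded, we may take $\bar p=1/(2\ell)$ and still have $\Lambda$ bounded.

Put $\theta_i\defeq\E f_i(Y_{is})$. This determines the document frequency up to a constant factor:
\begin{equation}\label{eq:df}
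\theta_i/(2\Lambda)\le\PP(n_{ij}\ge1)\le\Lambda\theta_i.
\end{equation}
The second inequality is a union bound. For the first, let $\bar f$ be the average of $f_i(Y_{is})$ over positions. Given the features, $t_i$ occurs with probability at least $1-e^{-\bar f/\Lambda}\ge\bar f/(2\Lambda)$.

\subsection{TF--IDF family term-weighting schemes}

We take $\IDF(i)\defeq\log(d/b_i)$, so the TF--IDF weight is $n_{ij}\IDF(i)$. With this IDF, the customary BM25 weight is a constant multiple of
\begin{equation}\label{eq:usual}
\frac{n_{ij}}{n_{ij}+K_j}\,\IDF(i),
\end{equation}
where $K_j>0$ is $k_1$ times an affine function of $n_j$ \citep{RZ2009}. Define
\[
g(x)\defeq\frac{x}{1+(x-1)\rho}.
\]
For $\rho>0$ and $K_j=V_j(1-\rho)/\rho$, Eq.~\eqref{eq:usual} equals $\rho\, g(n_{ij}/V_j)\IDF(i)$. Any positive values $K_j$ arise in this way, on taking $(1-\rho)/\rho=\min_jK_j$. The weight we shall derive is
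\begin{equation}\label{eq:bm25}
\BM(i,j)\defeq g\bigl(\max(1,n_{ij}/V_j)\bigr)\,\IDF(i)\qquad(n_{ij}\ge1),
\end{equation}
with weight zero for an absent term. Apart from scale, it differs from Eq.~\eqref{eq:usual} only in the floor at~$1$. The floor has no effect when $n_{ij}\ge V_j$, and hence none when $V_j=1$.

Related terms require a joint score. Fix a document $j$ and a count vector $r$. Discard the indices with $r_i=0$, and for the remaining ones put
\[
x_i\defeq\max(1,r_i/V_j),\qquad M\defeq\rho\,\Gamma+(1-\rho)\operatorname{diag}(1/x_i).
\]
The matrix $M$ is positive definite, has nonnegative entries, and satisfies $M_{ii}=1/g(x_i)$. For a vector $a\ge0$, define
\begin{equation}\label{eq:W}
W(r,a)\defeq\max_{w\ge0}\Bigl\{2\sum_iw_i\sqrt{a_i}-w^\top Mw\Bigr\},
\end{equation}
with $W(0,a)=0$. The \emph{score} of document $j$ is $S_j\defeq W(n_{\cdot j},\IDF)$. When $\Gamma=I$, the maximization separates by coordinate and gives
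\begin{equation}\label{eq:additive}
W(r,a)=\sum_ig(x_i)a_i,\qquad S_j=\sum_i\BM(i,j).
\end{equation}

At the other extreme, suppose that every entry of $\Gamma$ is $1$ and every $a_i$ equals $a_0$. For fixed $\sum_iw_i$, the quadratic form is smallest when $w$ is proportional to $x$, and so $W=g(\sum_ix_i)\,a_0$. Counts of perfectly related terms are thus added before saturation, just as BM25F adds counts across the fields of a document \citep{RZT2004}.

\subsection{A significance test for bursty text}

For $q\in(0,1]^\ell$, consider the composite null hypothesis that the collection follows some background model with $\E b_i\le dq_i$ for all $i$. The lengths and model parameters of Table~\ref{tab:notation} are held fixed. Define
\[
H_j(r,q)\defeq\sup\PP(n_{ij}\ge r_i\text{ for all }i),
\]
where the supremum runs over these models. For $\ell=1$, this is the exact one-tailed $p$-value for over-representation of the term in document $j$. For $\ell>1$, it is the largest null probability of an outcome at least as extreme in every term. Theorem~\ref{thm:main} evaluates $H_j$. Theorem~\ref{thm:valid} then supplies a valid $p$-value for any $\ell$ when $q$ is unknown.

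\section{Related work}\label{sec:related}

This section surveys earlier accounts of TF--IDF and BM25, followed by the mathematics on which ours draws.

\cite{SO2024} found that the hypergeometric test and TF--IDF perform similarly in practice, and \cite{SAF2025} gave a mathematical connection between them. \cite{ASMF2026} introduced burstiness through a penalized beta-binomial alternative to a binomial null. Binary TF--IDF and the collection frequency variant TF--ICF appear as components of their likelihood-ratio statistic. They do not compute $p$-values or treat BM25. Earlier, \cite{CG2010} scored terms by negative log tail probabilities under particular bursty distributions, which leads to weightings other than BM25.

The BM25 curve has several interpretations. \cite{RW1994} matched its qualitative behavior to that of a two-Poisson model, and motivated length normalization by verbosity. \cite{AvR2002} obtained a factor of the same form from Laplace's law of succession. \cite{LZ2012} read it as a log-logistic distribution function, and \cite{LZ2011} argued for lower-bounding it in long documents, as Eq.~\eqref{eq:bm25} does. Closest to our viewpoint are \cite{WR2009} and \cite{RKB2015}. They interpret the term frequency factor as an exponent that encodes dependence, assigning $r$ occurrences a probability such as $p^{2r/(r+1)}$. There the exponent is postulated. Here it is deduced from (A1) and (A2), and is shown to be necessary for optimal retrieval.

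In probability, $g(r)$ is known as the tail order of the equicorrelated Gaussian copula \citep{HJ2011}. Quadratic programs such as Eq.~\eqref{eq:W} govern Gaussian orthant tails \citep{HH2003}. The matching upper bounds for Gaussian variables follow from the hypercontractive inequality of \cite{Nelson1973} and its extension by \cite{CDP2015}. Our Lemma~\ref{lem:product} is a distribution-free counterpart for weak features. Its proof uses the known duality between product inequalities and entropy inequalities \citep{AG1976,CC2009}, together with the local comparison of entropy and variance studied by \cite{BG2018}. The principle that functions of many weak variables obey Gaussian bounds is developed by \cite{Mossel2010}.

\section{From a significance test to BM25}\label{sec:main}

We first rewrite $W$ as a supremum of sums of TF--IDF type. We then bound the tail probability under every background model, and construct models that nearly attain the bound.

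One elementary inequality is used twice. If $R$ is symmetric with nonnegative entries and $u$ is a positive vector, then
\begin{equation}\label{eq:schur}
z^\top Rz\le\sum_sz_s^2\,(Ru)_s/u_s
\end{equation}
for all $z$. To see this, multiply $2z_sz_{s'}\le z_s^2u_{s'}/u_s+z_{s'}^2u_s/u_{s'}$ by $R_{ss'}$ and sum.

\begin{lemma}\label{lem:W}
For $w>0$, let $c_i(w)=w_i/(Mw)_i$. Then $c_i(w)\le g(x_i)\le\min(r_i,1/\rho)$ and
\[
W(r,a)=\sup_{w>0}\sum_ic_i(w)a_i.
\]
In particular, $W$ is nondecreasing and positively homogeneous in $a$, and
\begin{equation}\label{eq:lip}
W(r,a')\le W(r,a)+\sum_{i:\,r_i\ge1}g(x_i)(a_i'-a_i)_+.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $c_i(w)$ follow from $(Mw)_i\ge M_{ii}w_i$ and $1\le x_i\le r_i$. The arithmetic--geometric mean inequality gives $2w_i\sqrt{a_i}-w_i(Mw)_i\le c_i(w)a_i$, so $W$ is at most the supremum. Conversely, evaluate the objective in Eq.~\eqref{eq:W} at the vector with entries $c_i(w)\sqrt{a_i}$. By Eq.~\eqref{eq:schur}, its value is at least $\sum_ic_i(w)a_i$. The remaining assertions follow from the representation.
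\end{proof}

The next lemma turns a bound on variances into a bound on the joint occurrence of any number of terms.

\begin{lemma}\label{lem:product}
Let $Y^\nu=(Y_1^\nu,\dots,Y_k^\nu)$, for $\nu\le N$, be independent random tuples, and let $Y_s=(Y_s^1,\dots,Y_s^N)$. Suppose that $\gamma_1,\dots,\gamma_k\in(0,1]$ satisfy
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_s\phi_s(Y_s^\nu)\Bigr)\le\sum_s\frac{\Var\phi_s(Y_s^\nu)}{\gamma_s}
\end{equation}
for every $\nu$ and all bounded functions $\phi_s$. If $f_1,\dots,f_k$ take values in $(0,1]$ and satisfy (A1), then
\[
-\log\E\prod_sf_s(Y_s)\ge e^{-2k\tau}\sum_s\gamma_s\log\frac1{\E f_s(Y_s)}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=k\tau$ and $\gamma_s'=e^{-2\varepsilon}\gamma_s$. Let $P$, $P^\nu$, $P_s$ and $P_s^\nu$ be the laws of the whole array, of $Y^\nu$, of $Y_s$ and of $Y_s^\nu$. Write $D$ for relative entropy.

We begin with a single feature. Let $\psi$ be a probability density with respect to $P^\nu$ that takes values in $[e^{-\varepsilon},e^{\varepsilon}]$. Its marginal densities $\psi_s=\E[\psi\mid Y_s^\nu]$ take values in the same interval. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:var},
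\[
\sum_s\gamma_s\Var\psi_s=\Cov\Bigl(\psi,\sum_s\gamma_s\psi_s\Bigr)\le\Bigl(\Var\psi\,\sum_s\gamma_s\Var\psi_s\Bigr)^{1/2}.
\]
Hence $\sum_s\gamma_s\Var\psi_s\le\Var\psi$. On $[e^{-\varepsilon},e^\varepsilon]$, Taylor's theorem places $z\log z-z+1$ between $e^{-\varepsilon}(z-1)^2/2$ and $e^{\varepsilon}(z-1)^2/2$. It follows that
\begin{equation}\label{eq:one}
\E[\psi\log\psi]\ge\sum_s\gamma_s'\,\E[\psi_s\log\psi_s].
\end{equation}

Now let $F=\prod_sf_s(Y_s)$, and let $Q$ have density $F/\E F$ with respect to $P$. Under $Q$, the conditional law of $Y^\nu$ given the earlier tuples $Y^{<\nu}$ has density
\[
y\longmapsto\E[F\mid Y^{<\nu},Y^\nu=y]\big/\E[F\mid Y^{<\nu}]
\]
with respect to $P^\nu$. Changing the tuple $Y^\nu$ changes $\log F$ by at most $\varepsilon$. Since the tuples are independent under $P$, this density lies in $[e^{-\varepsilon},e^\varepsilon]$. Therefore
\begin{align*}
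D(Q\|P)&=\sum_\nu\E_Q\,D\bigl(Q(Y^\nu\in\cdot\mid Y^{<\nu})\,\|\,P^\nu\bigr)\\
&\ge\sum_s\gamma_s'\sum_\nu\E_Q\,D\bigl(Q(Y_s^\nu\in\cdot\mid Y^{<\nu})\,\|\,P_s^\nu\bigr)\\
&\ge\sum_s\gamma_s'\sum_\nu\E_Q\,D\bigl(Q(Y_s^\nu\in\cdot\mid Y_s^{<\nu})\,\|\,P_s^\nu\bigr)
=\sum_s\gamma_s'D(Q_s\|P_s),
\end{align*}
where $Q_s$ is the law of $Y_s$ under $Q$. The two equalities are the chain rule. The first inequality is Eq.~\eqref{eq:one}, and the second is convexity of relative entropy.

Each $\log f_s$ is bounded, by (A1). We have $D(Q\|P)=\sum_s\E_Q\log f_s-\log\E F$, while Jensen's inequality gives $D(Q_s\|P_s)\ge\E_Q\log f_s-\log\E f_s$. Combining these facts,
\[
-\log\E F\ge-\sum_s\gamma_s'\log\E f_s-\sum_s(1-\gamma_s')\E_Q\log f_s.
\]
The last sum is nonpositive because $f_s\le1$ and $\gamma_s'\le1$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
In every background model, if $0\le a_i\le\log(1/\theta_i)$ for all $i$, then
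\[
\PP(n_{ij}\ge r_i\text{ for all }i)\le\Bigl(\prod_i\frac{\Lambda^{r_i}}{r_i!}\Bigr)\exp\bigl(-e^{-2|r|\tau}W(r,a)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $1\le|r|\le n_j$. Fix disjoint sets of positions $J_i$ with $|J_i|=r_i$, and write $i(s)=i$ for $s\in J_i$. With $\kappa_{ss}=1$, define a matrix on these positions by
\[
R_{ss'}=\rho\,\Gamma_{i(s)i(s')}+(1-\rho)\kappa_{ss'}\one\{i(s)=i(s')\}.
\]
Given $w>0$, put $u_s=w_{i(s)}/r_{i(s)}$. For $s\in J_i$ we have $\sum_{s'\in J_i}\kappa_{ss'}\le\min(V_j,r_i)=r_i/x_i$, and so
\begin{equation}\label{eq:rows}
(Ru)_s\le\rho(\Gamma w)_i+(1-\rho)w_i/x_i=(Mw)_i.
\end{equation}

If $\sigma_s$ is the standard deviation of $\phi_s(Y^\nu_{i(s)s})$, then (A2) bounds the variance of the sum of these variables by $\sigma^\top R\sigma$. Eqs.~\eqref{eq:schur} and~\eqref{eq:rows} show that Eq.~\eqref{eq:var} holds, for every $\nu$, with $\gamma_s=c_{i(s)}(w)/r_{i(s)}\le1$. Apply Lemma~\ref{lem:product}, and take the supremum over $w$ using Lemma~\ref{lem:W}. The probability that each $J_i$ is filled with $t_i$ is then at most $\bar p^{|r|}\exp(-e^{-2|r|\tau}W(r,a))$. A union bound over the at most $\prod_in_j^{r_i}/r_i!$ choices of sets completes the proof.
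\end{proof}

The matching lower bound comes from a \emph{probit model}. Fix $j$, a count vector with $1\le|r|\le n_j$, disjoint sets $J_i$ as above, and $\theta\in(0,1/2]^\ell$. Independently for each document, let
\[
G_{is}=\sqrt\rho\,Z_i+\sqrt{1-\rho}\,\xi_{is},\qquad Z\sim\mathcal N(0,\Gamma).
\]
The rows $(\xi_{is})_s$ are centered Gaussian vectors with unit variances, independent of each other and of $Z$. In documents with the length and verbosity of document $j$, distinct positions $s,s'\in J_i$ have
\[
\operatorname{Corr}(\xi_{is},\xi_{is'})=\frac{\min(V_j,r_i)-1}{r_i-1}\in[0,1].
\]
All other correlations between distinct $\xi$'s vanish. Given $G$, positions are filled independently, and position $s$ holds $t_i$ with probability $\bar p\,\one\{G_{is}\ge h_i\}$, where $h_i$ is defined by $\PP(G_{is}\ge h_i)=\theta_i$. When $V_j=1$, this is a random-intercept probit model that does not depend on $r$.

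\begin{lemma}\label{lem:probit}
(a) For every $\tau>0$, there is a sequence of background models whose laws for the array $(n_{ij})$ converge in total variation to that of the probit model, and in which $\E f_i\to\theta_i$.

(b) Let $a_i=\log(1/\theta_i)$ and $A=\max_{i:\,r_i\ge1}a_i$. Let $L=|r|$ if $V_j=1$, and $L=n_j$ otherwise. In the probit model,
\[
\PP(n_{\cdot j}=r)\ge e^{-2\ell\Lambda}\,\bigl(4\Lambda L\sqrt A\bigr)^{-|r|}\,e^{-W(r,a)}.
\]
\end{lemma}

\begin{proof}
(a) Take the $N$ features to be independent copies of $G$. The maximal correlation of a bivariate normal pair is the absolute value of its correlation \citep{Gebelein1941}, so (A2) holds. Let $\phi$ clip its argument to $[-N^{1/4},N^{1/4}]$, and set
\begin{equation}\label{eq:decoder}
f_i(y)=\exp\Bigl(-N^{1/8}\Bigl(h_i-N^{-1/2}\sum_\nu\phi(y^\nu)\Bigr)_+\Bigr).
\end{equation}
One argument changes $\log f_i$ by at most $2N^{-1/8}$, so (A1) holds for large $N$. With probability tending to one, no entry is clipped. The unclipped normalized sums have exactly the law of $G$, and $\exp(-N^{1/8}(h_i-z)_+)\to\one\{z\ge h_i\}$ for every $z$. The counts take finitely many values, so bounded convergence proves (a).

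(b) Let $w$ attain the maximum in Eq.~\eqref{eq:W}. The first-order conditions give $(Mw)_i\ge\sqrt{a_i}$, with equality when $w_i>0$. Hence $w^\top Mw=W(r,a)$. Let $X=(G_{i(s)s})$, indexed by the positions in $\bigcup_iJ_i$. Its covariance is the matrix $R$ of the preceding proof, and with $u_s=w_{i(s)}/r_{i(s)}$ we now have equality in Eq.~\eqref{eq:rows}. Thus
\[
(Ru)_s\ge\sqrt{a_{i(s)}},\qquad u^\top Ru=W(r,a).
\]

Since $h_i\ge0$, the normal tail bound $\theta_i\le\frac12e^{-h_i^2/2}$ gives $2a_i-h_i^2\ge2\log2$. Consequently $\sqrt{2a_i}-h_i\ge\eta$ whenever $r_i\ge1$, where $\eta=(\log2)/\sqrt{2A}$. Let $\mathcal B=[-\eta,\eta]^{|r|}$. Every point of $\sqrt2Ru+\mathcal B$ meets all the thresholds. Exponential tilting and the symmetry of $\mathcal B$ give
\[
\PP(X\in\sqrt2Ru+\mathcal B)=e^{-u^\top Ru}\,\E\bigl[e^{-\sqrt2u^\top X}\one\{X\in\mathcal B\}\bigr]\ge e^{-W(r,a)}\,\PP(X\in\mathcal B).
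\]
The inequality of \cite{Sidak1967} states that $\PP(X\in\mathcal B)\ge\prod_s\PP(|X_s|\le\eta)$ for every centered Gaussian vector. As $A\ge\log2$, we have $\eta<0.59$, and the standard normal density exceeds $1/3$ on $[-\eta,\eta]$. Each factor is therefore at least $2\eta/3\ge1/(4\sqrt A)$.

Given any $G$ that meets the thresholds, the probability that each $J_i$ is filled with $t_i$, and no other position holds a query term, is at least
\[
\bar p^{|r|}(1-\ell\bar p)^{n_j}\ge(\Lambda n_j)^{-|r|}e^{-2\ell\Lambda}.
\]
This proves (b) with $L=n_j$. If $V_j=1$, all choices of the sets $J_i$ give disjoint events of equal probability. There are at least $\binom{n_j}{|r|}\ge(n_j/|r|)^{|r|}$ choices, which proves (b) with $L=|r|$.
\end{proof}

We can now evaluate the test.

\begin{theorem}\label{thm:main}
Let $1\le|r|\le n_j$, $q\in(0,1]^\ell$ and $a_i=\log(1/q_i)$. Put $A=\log(2\Lambda)+\max_{i:\,r_i\ge1}a_i$. Let $L=|r|$ if $V_j=1$, and $L=n_j$ otherwise. Then
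\begin{align*}
-\log H_j(r,q)&\ge e^{-2|r|\tau}\,W(r,a)-|r|\log(2\Lambda^2),\\
-\log H_j(r,q)&\le W(r,a)+|r|\log\bigl(8\Lambda^2L\sqrt A\bigr)+2\ell\Lambda.
\end{align*}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:df}, every model in the null hypothesis has $\log(1/\theta_i)\ge a_i-\log(2\Lambda)$. By Eq.~\eqref{eq:lip}, replacing each $a_i$ with $\log(1/\theta_i)$ lowers $W$ by at most $|r|\log(2\Lambda)$. Lemma~\ref{lem:upper} now gives the first inequality.

For the second, take the probit model with $\theta_i=q_i/(2\Lambda)$. By Eq.~\eqref{eq:df}, its approximating background models eventually satisfy $\E b_i\le dq_i$. Hence $H_j(r,q)$ is at least the probit probability that $n_{\cdot j}=r$. Apply Lemma~\ref{lem:probit}(b), and use Eq.~\eqref{eq:lip} once more.
\end{proof}

Setting $q_i=b_i/d$ makes $a_i=\IDF(i)$. Query terms that are absent from the whole collection may be dropped.

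\begin{corollary}\label{cor:bm25}
Let $\Gamma=I$, and evaluate $H_j$ at the observed values $r=n_{\cdot j}\neq0$ and $q_i=b_i/d$. Suppose that
\begin{enumerate}
\item $\ell$, $|r|$ and $\Lambda$ are bounded, and $\tau\to0$;
\item $I_*\defeq\max_{i:\,r_i\ge1}\IDF(i)\to\infty$;
\item either $V_j=1$ or $\log n_j=o(I_*)$.
\end{enumerate}
Then
\[
-\log H_j=(1+o(1))\sum_i\BM(i,j).
\]
If $\rho=0$ and $V_j=1$, the summands are the TF--IDF weights.
\end{corollary}

This follows from Eq.~\eqref{eq:additive}, since $W\ge I_*$ and the additive errors in Theorem~\ref{thm:main} are $o(I_*)$. Documents may have different lengths, and no pattern is imposed on the counts in other documents.

Gaussian features were only a convenience. The next corollary shows that the same curve arises from every exchangeable feature distribution.

\begin{corollary}\label{cor:universal}
Let $\ell=1$, $\rho>0$ and $V_j=1$ for all $j$. Let $U_1,U_2,\dots$ be any conditionally independent and identically distributed sequence in which $U_1$ and $U_2$ have maximal correlation $\rho$. Theorem~\ref{thm:main} remains true if the null hypothesis is restricted to models whose features are all copies of this sequence.
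\end{corollary}

\begin{proof}
Only the second inequality needs proof. The bilinear form $\Cov(\phi(U_1),\phi'(U_2))$ is symmetric and positive semidefinite. By the Cauchy--Schwarz inequality, the maximal correlation is therefore approached with $\phi=\phi'$. Choose a bounded $\phi$, with mean zero and variance one, whose correlation $\rho'$ is close to $\rho$, and use it in Eq.~\eqref{eq:decoder}. Condition (A1) holds for large $N$. By the central limit theorem, the normalized sums converge in law to the Gaussian array of the probit model with parameter $\rho'$. The functions $\exp(-N^{1/8}(h_1-z)_+)$ converge to $\one\{z\ge h_1\}$ locally uniformly away from $h_1$, so the laws of the counts converge as well. Argue as in Theorem~\ref{thm:main}, and let $\rho'\to\rho$.
\end{proof}

Estimating $q$ from the data, or combining several terms, could spoil the validity of a test. The next theorem shows that together they cost only a constant.

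\begin{theorem}\label{thm:valid}
Let $\rho>0$ and $\tau\le1/\log d$. There is a constant $C$, depending only on $\ell$, $\rho$ and $\Lambda$, such that $\E e^{S_j}\le C$ for every background model and every $j$. Consequently $\min(1,Ce^{-S_j})$ is a valid $p$-value under all background models.
\end{theorem}

\begin{proof}
Put $a_i=\min(\log(1/\theta_i),\log d)$. Lemma~\ref{lem:W} gives $\tau W(r,a)\le\ell/\rho$, and so $e^{-2|r|\tau}W(r,a)\ge W(r,a)-2|r|\ell/\rho$. Summing the bound of Lemma~\ref{lem:upper} over $r$ gives
\begin{equation}\label{eq:oracle}
\E e^{W(n_{\cdot j},a)}\le\sum_r\prod_i\frac{(\Lambda e^{2\ell/\rho})^{r_i}}{r_i!}=\exp\bigl(\ell\Lambda e^{2\ell/\rho}\bigr).
\end{equation}

Let $B_i$ count the documents other than $j$ that contain $t_i$, and put $T_i=\max(1,d\theta_i/(1+B_i))$. If $n_{ij}\ge1$, then $b_i=1+B_i$ and $\IDF(i)-a_i\le\log T_i$. By Eq.~\eqref{eq:lip},
\[
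e^{S_j}\le e^{W(n_{\cdot j},a)}\prod_iT_i^{1/\rho},
\]
and the product is independent of document $j$.

Let $k=\lceil\ell/\rho\rceil$. Since $B_i$ is a sum of independent indicators, $\E(1-z)^{B_i}\le e^{-z\E B_i}$ for $0\le z\le1$. The beta integral then gives
\[
\E(1+B_i)^{-k}\le\E\frac{k!}{(B_i+1)\cdots(B_i+k)}=k\int_0^1z^{k-1}\,\E(1-z)^{B_i}\,dz\le\frac{k!}{(\E B_i)^k}.
\]
By Eq.~\eqref{eq:df}, $\E B_i\ge d\theta_i/(4\Lambda)$, so $\E T_i^k\le1+k!(4\Lambda)^k$. H\"older's inequality bounds $\E\prod_iT_i^{1/\rho}\le\E\prod_iT_i^{k/\ell}$ by the same number. Together with Eq.~\eqref{eq:oracle}, this proves the first assertion. The second is Markov's inequality.
\end{proof}

No valid test can report substantially more significance, even if it uses the counts in every document. Indeed, suppose that such a statistic $\hat P$ satisfies $\PP(\hat P\le u)\le u$ for all $u$ under all background models. By Lemma~\ref{lem:probit}(a), it does so under the probit model. In that model, and with the notation of Lemma~\ref{lem:probit}(b), division by $\PP(n_{\cdot j}=r)$ gives
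\[
\PP\Bigl(-\log\hat P\ge W(r,a)+|r|\log(4\Lambda L\sqrt A)+2\ell\Lambda+z\;\Big|\;n_{\cdot j}=r\Bigr)\le e^{-z}.
\]

\section{From BM25 to optimal retrieval}\label{sec:retrieval}

In this section we ask when a document can be found among many background documents, and which weightings find it.

Let $d\to\infty$ with $\ell$, $\rho\in(0,1)$, $\Gamma$, $\Lambda$ and $V_1$ fixed, $\tau\le1/\log d$, and $\max_jn_j=d^{o(1)}$. Fix $\alpha\in(0,1)^\ell$ and a nonzero count vector $r$ with $|r|\le n_1$. Call a sequence of background models \emph{admissible} if $\theta_i=d^{-\alpha_i+o(1)}$ for all $i$. Generate a collection, and overwrite its first document with a \emph{target} whose query term counts are $r$. A rule \emph{retrieves} the target if, with probability tending to one, it scores the target strictly above every other document.

By Eq.~\eqref{eq:df} and Chebyshev's inequality, $b_i=d^{1-\alpha_i+o_P(1)}$. The same holds for $n_i$, since $n_i\ge b_i$ and $\E n_i\le r_i+\Lambda d\theta_i$. Lemma~\ref{lem:W} shows that the target's score is
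\begin{equation}\label{eq:target}
S_1=(W(r,\alpha)+o_P(1))\log d.
\end{equation}

\begin{theorem}\label{thm:threshold}
In the setting just described:
\begin{enumerate}
\item[(a)] If $W(r,\alpha)>1$, then the score $S_j$ retrieves the target under every admissible sequence.
\item[(b)] Suppose that $W(r,\alpha)<1$ and that $d^{1-o(1)}$ documents share the target's length and verbosity. Under some admissible sequence, the number of documents that agree with the target in length, verbosity and all query term counts tends to infinity in probability. Hence no rule that scores documents from these data and collection-wide statistics retrieves the target.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Before the overwriting, Theorem~\ref{thm:valid} and a union bound give
\[
\PP\bigl(\max_jS_j\ge(1+\varepsilon)\log d\bigr)\le Cd^{-\varepsilon}.
\]
Overwriting changes each $b_i$ by at most one. For a term occurring in a document $j\ge2$, it therefore changes $\IDF(i)$ by at most $\log2$. By Eq.~\eqref{eq:lip}, it changes $S_j$ by at most $(\ell/\rho)\log2$. Take $0<\varepsilon<W(r,\alpha)-1$ and compare with Eq.~\eqref{eq:target}.

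(b) Use the probit model for $j=1$ with $\theta_i=d^{-\alpha_i}$. By Lemma~\ref{lem:probit}(b), each of $d^{1-o(1)}$ independent documents has counts exactly $r$ with probability at least $d^{-W(r,\alpha)-o(1)}$. The number of matches is binomial with mean tending to infinity. By Lemma~\ref{lem:probit}(a), there is an admissible sequence whose total variation distance from these probit models tends to zero.
\end{proof}

We next determine which weightings share this property. Take $\Gamma=I$ and $V_j=1$ for all $j$. Let all documents have a common length $m_d=d^{o(1)}$ with $m_d\to\infty$. Then $\bar p\to0$, so queries of every fixed size are eventually allowed.

An \emph{additive weighting} gives a weight $\omega_d(r,b)$ to a term with count $r\ge1$ and document frequency $b$, gives zero to absent terms, and sums over the query. We require only that $\omega_d$ be nonincreasing in $b$. Call the weighting \emph{threshold optimal} if, for every query size, it retrieves the target under every admissible sequence whenever $\sum_ig(r_i)\alpha_i>1$. Theorem~\ref{thm:threshold} says that BM25 is threshold optimal, and that the constant $1$ cannot be lowered.

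\begin{theorem}\label{thm:unique}
In this equal-length setting, let $\omega_d$ be a threshold optimal additive weighting. There are constants $\lambda_d>0$ such that
\[
\frac{\omega_d(r,\lceil d^{1-\alpha}\rceil)}{\lambda_d}\longrightarrow g(r)\,\alpha
\]
for every integer $r\ge1$ and every $\alpha>0$ with $g(r)\alpha<1$. The same holds for weightings that use the total count $n_i$ in place of $b_i$.
\end{theorem}

The limit is that of the BM25 weight divided by $\log d$. The excluded pairs are those for which a single term already reaches the threshold.

\begin{proof}
Call a pair $z=(r,\alpha)$ with $g(r)\alpha<1$ an \emph{item}. Write $v(z)=g(r)\alpha$ and $\omega_d(z)=\omega_d(r,\lceil d^{1-\alpha}\rceil)$, and extend both functions additively to nonempty finite lists of items. We claim that
\begin{equation}\label{eq:separate}
v(U)>1>v(U')\quad\Longrightarrow\quad\omega_d(U)>\omega_d(U')\ \text{ for all large }d.
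\end{equation}

To prove this, form a query with a separate term for each entry of $U$ and of $U'$. Lower the exponents $\alpha$ of the terms from $U$ slightly, and raise those of the terms from $U'$ slightly. Do this so that all exponents stay in $(0,1)$ and both inequalities on the left of Eq.~\eqref{eq:separate} persist. Let the target have the counts prescribed by $U$, and none of the terms from $U'$. Take the admissible approximations to the probit model used in Theorem~\ref{thm:threshold}(b). With probability tending to one, three things happen:
\begin{enumerate}
\item The target is ranked strictly first, by threshold optimality.
\item Some other document has exactly the counts prescribed by $U'$ and none of the terms from $U$, by the proof of Theorem~\ref{thm:threshold}(b).
\item In terms of the original exponents, $b_i\ge\lceil d^{1-\alpha_i}\rceil$ for terms from $U$, and $b_i\le\lceil d^{1-\alpha_i}\rceil$ for terms from $U'$. The same is true of $n_i$.
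\end{enumerate}
By monotonicity, the target then scores at most $\omega_d(U)$, and the other document scores at least $\omega_d(U')$. This proves Eq.~\eqref{eq:separate}.

We now measure an item $z$ against the small item $z_k=(1,1/k)$, where $k\ge2$. Comparing $k+1$ copies of $z_k$ with $k-1$ copies shows that $\omega_d(z_k)>0$ for large $d$. Write $v=v(z)$. The list consisting of $z$ and $\lfloor k(1-v)\rfloor+1$ copies of $z_k$ has value above $1$. Comparing it with $k-1$ copies of $z_k$ gives
\[
\omega_d(z)>(kv-2)\,\omega_d(z_k).
\]
The list consisting of $z$ and $\lceil k(1-v)\rceil-1$ copies of $z_k$ has value below $1$. Comparing it with $k+1$ copies of $z_k$ gives
\[
\omega_d(z)<(kv+2)\,\omega_d(z_k).
\]
Apply these bounds to both $z$ and $z_2$. For each sufficiently large $k$, and then all large $d$,
\[
\frac{kv-2}{k/2+2}<\frac{\omega_d(z)}{\omega_d(z_2)}<\frac{kv+2}{k/2-2}.
\]
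Since $k$ is arbitrary, the ratio tends to $2v$. The theorem follows with $\lambda_d=2\omega_d(z_2)$ for large $d$.
\end{proof}

\begin{corollary}\label{cor:fail}
In the setting of Theorem~\ref{thm:unique}, a weighting $\phi(n_{ij})\IDF(i)$ with $\phi>0$ is threshold optimal if and only if $\phi$ is proportional to $g$. TF--IDF and the Fisher's exact test weighting are not threshold optimal for any $\rho\in(0,1)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:threshold}(a). For necessity, apply Theorem~\ref{thm:unique} with $\alpha<\rho$ to obtain $\phi(r)/\phi(1)=g(r)$ for every $r$. This excludes TF--IDF, since $g(2)<2$.

The Fisher weighting is the negative logarithm of a hypergeometric upper tail probability, and is nonincreasing in $n_i$. For equal-length documents, that probability is at most $(n_i/d)^2$ at count two, by a union bound over pairs of positions. At count one it is at least $1-e^{-n_i/d}$. With $n_i=\lceil d^{1/2}\rceil$, the ratio of the two weights therefore has lower limit at least $2$. Theorem~\ref{thm:unique} would require the limit $g(2)<2$.
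\end{proof}

\section{Numerical examples}\label{sec:examples}

This section illustrates the retrieval results by evaluating their limiting formulas.

Take $\rho=1/2$, so that $k_1=1$ and $g(r)=2r/(r+1)$. Let $V_j=1$, and consider two unrelated terms with $\alpha_1=\alpha_2=0.6$. The target contains each term once. By Lemmas~\ref{lem:upper} and~\ref{lem:probit}, the expected number of background documents with counts $r$ in the probit model is $d^{1-W(r,\alpha)+o(1)}$. Table~\ref{tab:example} compares three weightings.

\begin{table}[ht]
\centering
\begin{tabular}{llrrr}
 & & \multicolumn{3}{c}{Limiting score divided by $\log d$}\\
\cmidrule(lr){3-5}
Counts & Expected number & BM25 & TF--IDF & $(1+\log\text{TF})\times\text{IDF}$\\
\midrule
$(1,0)$ & $d^{0.40}$ & 0.60 & 0.60 & 0.60\\
$(2,0)$ & $d^{0.20}$ & 0.80 & 1.20 & 1.02\\
$(3,0)$ & $d^{0.10}$ & 0.90 & 1.80 & 1.26\\
$(4,0)$ & $d^{0.04}$ & 0.96 & 2.40 & 1.43\\
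$(1,1)$, as in the target & $d^{-0.20}$ & 1.20 & 1.20 & 1.20\\
\midrule
\end{tabular}
\caption{Background documents in the probit model and their scores. Expected numbers are given up to factors $d^{o(1)}$.}
\label{tab:example}
\end{table}

BM25 ranks the target first. The other two weightings rank it below polynomially many background documents that repeat one term by chance.

Now let the terms be related, with $\Gamma_{12}=\gamma$. Eq.~\eqref{eq:W} gives the target the value $W=1.2/(1+\gamma/2)$. Retrieval is guaranteed for $\gamma<0.4$ and, for equal-length documents, impossible in the worst case for $\gamma>0.4$. At $\gamma=1$ the value is $0.8$, the same as for two occurrences of a single term.

\section{Conclusion}\label{sec:conclusion}

We have derived BM25 as the leading term of the negative log $p$-value for a nonparametric null hypothesis of bursty text. Its saturation parameter measures latent correlation: when $V_j=1$, the customary value $k_1=1.2$ corresponds to $\rho=5/11$. Within the same model, BM25 attains the worst-case retrieval threshold, and Theorem~\ref{thm:unique} shows that this property determines its form.

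The results have limits. The approximation is informative when IDF is large compared with the error terms, and the constant in Theorem~\ref{thm:valid} is too large for practical calibration. We derive how verbosity enters the score, but its affine dependence on document length remains a modeling choice. Optimality is in the worst case over background models, so a method adapted to a particular collection may do better on it.

Condition (A1) is a substantive assumption. Suppose that a single feature takes one common value throughout a document with probability $\rho$, and independent values otherwise. Condition (A2) holds. But an indicator decoder of mean $\theta$ now equals one at every position with probability at least $\rho\theta$, so repetitions add no evidence on the scale of IDF. \cite{Church2000} reports repetition rates suggestive of this regime. How closely real collections follow the weak-feature model is an empirical question that we have not addressed. It would also be useful to test Eq.~\eqref{eq:W} on retrieval benchmarks, with $\Gamma$ estimated from word embeddings.

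\end{document}
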